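# Counting Pairs: A Short Proof of the Convergence Theorem for Prioritized Sequence Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

The order in which an agent replays its experience can decide whether learning takes linear or exponential time. Brittain, Bertram, Yang and Wei (2019) made this precise on the Blind Cliffwalk, where prioritized experience replay (PER) needs exponentially many updates and prioritized sequence experience replay (PSER) needs linearly many. In this paper we give a shorter proof of their theorem, with the same constants. A single TD error travels backward along the chain, and PSER wastes an update exactly when a pair of transitions is drawn in the wrong order. Counting these pairs gives the exact expected running time of PSER, and the known bound follows by deleting denominators.

## 1 Introduction

Reinforcement learning agents commonly store transitions and learn from them repeatedly (Lin, 1992). When rewards are rare, most stored transitions have nothing to teach at any given moment, so the sampling rule matters. PER (Schaul et al., 2016) favors transitions with a large temporal-difference (TD) error. PSER (Brittain et al., 2019) also favors the transitions that came before them.

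Theorem 1 of Brittain et al. compares the two rules for tabular Q-learning. Its proof introduces "Q-intervals", compares the table with the optimal table by induction over these intervals, and bounds each PSER waiting time by an infinite series. The authors regard an exact calculation of the interval lengths as intractable, because the sampling distribution keeps changing.

In this paper we avoid PSER's waiting-time distributions altogether. We ask only which of two transitions is drawn first. The answer depends on their two priorities and on nothing else in the memory, so the running time becomes a finite sum of indicators with known means. The whole proof is Section 1 of the Appendix.

## 2 Related Work

### 2.1 Replay order

The closest work is Brittain et al. (2019), whose proof is the only earlier one we know. We keep their division of the run into one waiting period per state, and our PER calculation is theirs. The environment and the exhaustively filled memory come from Schaul et al. (2016).

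Prioritized sweeping (Moore & Atkeson, 1993) rests on the fact that changing a value creates new errors only at predecessors, which we also use. Backward replay has been developed by Lin (1992), Lee et al. (2019) and Rotinov (2019). Its convergence in linear MDPs is analyzed by Agarwal et al. (2021) and Jiang et al. (2024). Those results concern different sampling rules.

### 2.2 Pairwise counting

In weighted sampling, an item of weight $v$ appears before an item of weight $w$ with probability $v/(v+w)$, as in the choice model of Luce (1959). Summing this over pairs is the classical way to find the search cost of a move-to-front list (McCabe, 1965; Rivest, 1976). We borrow that device and apply it to PSER.

## 3 Counting Pairs in PSER

### 3.1 A motivating example

Take a rewarded episode with two transitions $x_1,x_2$, whose priorities are $\rho$ and $1$. Learning requires an update of $x_2$ and then one of $x_1$. The only possible waste is to draw $x_1$ before $x_2$, which has probability $\rho/(1+\rho)$. So the mean running time is $2+\rho/(1+\rho)$. On a longer chain, every pair contributes one such term.

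### 3.2 Environment and sampling rules

The Blind Cliffwalk has states $s_1,\dots,s_n$ and discount $\gamma\in(0,1]$. Episodes start at $s_1$. Action $a_1$ leads from $s_i$ to $s_{i+1}$ for $i<n$, and at $s_n$ it ends the episode with reward 1. Action $a_2$ always ends the episode. All other rewards are 0.

The table $Q$ starts at zero. The TD error of a pair $(s,a)$ with reward $r$ and successor $s'$ is
$$\delta(s,a)=r+\gamma\max_b Q(s',b)-Q(s,a),$$
where the maximum is replaced by 0 at the end of an episode. The learning rate is 1, so replaying $(s,a)$ adds $\delta(s,a)$ to $Q(s,a)$. Let $N$ be the number of replays until $Q$ is optimal, that is, until all TD errors vanish.

The memory is filled by running each of the $2^n$ action sequences until termination. Each pair $(s_i,a)$ therefore has $2^{n-i}$ copies, and there are $M=2^{n+1}-2$ entries in all. Write $x_1,\dots,x_n$ for the entries of the unique rewarded episode.

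**PER.** We use the conventions of the original proof, in which the priority exponent is 1 and the offset $\epsilon$ is 0. Initially $x_n$ has priority 1 and all other entries have priority 0. Entries are drawn in proportion to priority, or uniformly if all priorities are 0. After its update, the drawn entry gets priority 0.

**PSER.** Fix $\rho\in(0,1)$. To *decay a signal $u$* from an entry is to apply
$$p\leftarrow\max\{p,\;u\rho^l\}\tag{1}$$
to the priority of the entry $l$ places earlier in its episode, for every $l\ge1$. PSER is PER with two additions: it decays $u=1$ from $x_n$ at initialization, and it decays a signal from the drawn entry whenever $\delta\ne0$.

The original proof uses the priorities $p(x_j)=\rho^{n-j}$ for the unlearned entries in every waiting period, without saying how they are replenished. We treat two choices of signal.

- **Priority signal:** $u$ is the priority the entry had when drawn. This reproduces exactly the priorities of the original proof, for all $\rho$ and $\gamma$.
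- **TD signal:** $u=|\delta|$, as in the original pseudocode. For this choice we assume $\rho\le\gamma$. Section 2 of the Appendix shows that the bound can fail otherwise.

**Theorem 1.** *For every $n\ge1$,*
$$\mathbb E_{\mathrm{PER},n}[N]=1+(2^{n+1}-2)\Big(1-\frac1{2^{n-1}}\Big),\tag{2}$$
*and, with either signal,*
$$\mathbb E_{\mathrm{PSER},n}[N]=n+\sum_{1\le j<i\le n}\frac{\rho^{i-j}}{1+\rho^{i-j}}\;\le\;\frac n{1-\rho}-\frac{\rho-\rho^{n+1}}{(1-\rho)^2}.\tag{3}$$

Formula (2) and the upper bound in (3) are the theorem of Brittain et al. To our knowledge, the equality in (3) is new.

## 4 Analysis

This section records consequences and limits of the theorem. The proof does not depend on it.

### 4.1 Comparison of the bounds

The upper bound in (3) equals $B(\rho)=\sum_{1\le j\le i\le n}\rho^{i-j}$. The appendix of Brittain et al. restates their theorem with $B(2\rho)$ in its place. Since $B$ is nondecreasing on $[0,\infty)$, that version follows too.

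Our proof splits the run into stages $i=n,\dots,1$. Under PSER, stage $i$ has at most $i$ draws, so $N\le n(n+1)/2$ on every run. Under PER, stage $n$ has one draw, and stage $i<n$ has mean length $M/2^{n-i}>2^i\ge i+1$. Thus for $n\ge2$, even the slowest PSER run is shorter than the mean PER run.

### 4.2 Ablation of the conventions

**Wasted draws need not clear the priority.** Suppose a PSER draw with $\delta=0$ leaves the entry with any priority between 0 and its old value. The stages still begin as in (4) below. In stage $i$, a draw that falls in $\{x_i,x_j\}$ is $x_j$ with conditional probability at most $q=\rho^{i-j}/(1+\rho^{i-j})$. Hence $x_j$ is drawn at most $q+q^2+\dots=\rho^{i-j}$ times on average, and $\mathbb E[N]\le B(\rho)$ still holds. Equality holds if wasted draws leave priorities unchanged.

**Clearing the priority after a useful draw matters.** Suppose the drawn entry instead keeps its pre-update error $|\delta|$, as in the original pseudocode with $\epsilon=\eta=0$. Take $n=2$. PER then draws $x_2$ twice before sampling uniformly, so its mean is 5, whereas (2) gives 4. PSER has mean
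$$\Big(1+\frac{\rho}{1+\rho}\Big)+\Big(1+\frac1{1+\rho}\Big)=3>2+\rho=B(\rho).$$

**Replenishment matters.** Suppose decay happens only at initialization, and again take $n=2$. If $x_1$ is drawn first, the run ends with a uniform search of mean length 3. The overall mean is $2+3\rho/(1+\rho)>B(\rho)$.

## 5 Discussion

The proof is simpler in two places. First, following the TD error removes the Q-intervals, the advance computation of the optimal table, and the separate checks for each action and each state already learned. Second, comparing two entries cancels the changing normalization of the sampling distribution. This removes the comparison of waiting times and its infinite series. The only estimate left in the running-time calculation is $1+\rho^{i-j}\ge1$.

Like the original, the theorem concerns an idealized tabular process. It makes no claim about the deep learning implementation, which has a positive offset, a finite decay window and function approximation.

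## 6 Conclusion

On the Blind Cliffwalk, PSER makes one useful update per state and at most one wasted update per pair of states. Adding the probabilities of the wasted updates proves the bound of Brittain et al. and determines the expectation exactly.

# Appendix

## 1 Theorem

**Theorem 1.** *In the setting of Section 3.2, PER satisfies (2) and PSER satisfies (3).*

**Proof.** We follow the TD error along the chain, and then count the draws under each rule.

*The error.* Say that the run is in *stage $i$* if $Q$ vanishes on $s_1,\dots,s_i$ and the only nonzero TD error is $\delta(s_i,a_1)=\gamma^{n-i}$. The run starts in stage $n$. In stage $i$, only a copy of $(s_i,a_1)$ can change $Q$. Replaying one removes its error and raises $\max_bQ(s_i,b)$ from 0 to $\gamma^{n-i}$. The only other error affected is $\delta(s_{i-1},a_1)$, which becomes $\gamma^{n-i+1}$. So stage $i-1$ begins, or, if $i=1$, no error remains and the run is over.

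*PER.* The first draw is $x_n$, after which all priorities are 0 and sampling is uniform. Stage $i<n$ waits for one of $2^{n-i}$ entries among $M$, so
$$\mathbb E_{\mathrm{PER},n}[N]=1+\sum_{i=1}^{n-1}\frac M{2^{n-i}}=1+M\Big(1-\frac1{2^{n-1}}\Big).$$

*PSER.* Each stage $i$ begins with priorities of the form
$$p(x_j)=c\rho^{i-j}\quad(j\le i),\qquad p=0\ \text{ on all other entries},\tag{4}$$
where $c>0$. This holds for $i=n$ with $c=1$. Given (4), each draw before $x_i$ has $\delta=0$ and merely clears its own priority. The stage therefore samples $x_1,\dots,x_i$ **without replacement** until $x_i$ appears.

That last draw clears $p(x_i)$ and decays a signal $u\ge c$. Indeed, the priority signal equals $c$. The TD signal equals $c=1$ in stage $n$, and in later stages it is $\gamma$ times the previous signal while $c$ is $\rho$ times it. Rule (1) thus sets $p(x_j)=u\rho^{i-j}$ for all $j<i$, which is (4) for stage $i-1$ with constant $\rho u$.

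It follows that
$$N=n+\#\{(i,j): j<i,\ x_j\text{ is drawn before }x_i\text{ in stage }i\}.$$
In stage $i$, the priorities of $x_i$ and $x_j$ remain $c$ and $c\rho^{i-j}$ until one of the two is drawn. Whatever was drawn earlier, the first draw from this pair is therefore $x_j$ with probability $\rho^{i-j}/(1+\rho^{i-j})$. Taking expectations and then deleting denominators gives
$$
\begin{aligned}
\mathbb E_{\mathrm{PSER},n}[N]
&=n+\sum_{j<i}\frac{\rho^{i-j}}{1+\rho^{i-j}}
\;\le\;\sum_{j\le i}\rho^{i-j}\\
&=\sum_{i=1}^n\frac{1-\rho^i}{1-\rho}
=\frac n{1-\rho}-\frac{\rho-\rho^{n+1}}{(1-\rho)^2}.\qquad\blacksquare
\end{aligned}
$$

## 2 The TD Signal with a Small Discount

This example shows that the condition $\rho\le\gamma$ for the TD signal cannot simply be omitted. Take $n=30$, $\rho=1/4$ and $\gamma=4^{-40}$. Put $y_k=x_{n-k}$, and call stage $n-k$ *round $k$*. Round $k$ still samples without replacement until $y_k$ appears.

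Call $y_j$ *early* if it is drawn in one of rounds $1,\dots,j-1$. After round 0, each $y_j$ with $j\ge1$ has priority $\rho^j\ge4^{-29}$. All later signals are at most $\gamma$. So $y_j$ keeps this priority until it is next drawn, and has priority at most $\gamma$ afterward.

Let $E$ be the event that at least one of $y_2,\dots,y_5$ is early. For $k=1,\dots,4$, if this has not happened before round $k$, then that round draws $y_{k+1}$ with probability $\rho/(1+\rho)=1/5$. Hence $P(E)\ge1-(4/5)^4>1/2$.

On $E$, consider the first round $k\in\{2,\dots,5\}$ that begins with $y_k$ early. It begins with $p(y_k)\le\gamma$. Each of the 24 entries $y_6,\dots,y_{29}$ is either early already, or is drawn in this round with conditional probability at least $4^{-29}/(4^{-29}+\gamma)>0.9$. Every early entry costs a wasted draw, so
$$\mathbb E[N]\ge30+\tfrac12\cdot24\cdot0.9=40.8>40=\frac n{1-\rho}>B(\rho).$$
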